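\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbJ}{\mathbb{J}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Entropy Proof of Convergence for Fast Replica Exchange Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast replica exchange stochastic gradient Langevin dynamics (f-reSGLD) runs two noisy Langevin chains and swaps them at a noisy rate. Li, Lin, Zhang and Zhou bound its 2-Wasserstein distance to a non-convex target by an exponentially decaying term plus three error terms. We give a short proof of this bound. One iteration of the algorithm is compared with an exact Metropolis swap followed by an exact Langevin diffusion. Hypercontractivity and Jensen's inequality show that the relative entropy to the target contracts, up to the divergence between these two steps, and that divergence is computed directly. No jump diffusion or coupling of trajectories is needed. The constants depend neither on the number of iterations nor on the initial law.
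\end{abstract}

\section{Introduction}
Langevin algorithms for sampling from a density proportional to $\exp(-U/\tau)$ are slow when $U$ has several deep wells. Replica exchange adds a second chain at a higher temperature and lets the two chains trade positions. In large problems both $\nabla U$ and the swapping rate are replaced by random estimates, and one wants to know how much bias these estimates cause.

\subsection{Background and Motivations}
\citet{chen} studied the replica exchange Langevin diffusion (reLD) and showed that swaps add a non-negative term to its Dirichlet form. \citet{deng} allowed noisy gradients and swapping rates and obtained a bound in 2-Wasserstein distance; see also \citet{deng2}. \citet{li} introduced f-reSGLD, which counts the estimated part of the gradient noise toward the temperature. Their main result, Theorem~4.1 of that paper, says that only the remaining part of the gradient noise enters the error.

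The proofs in this line of work follow one plan. They establish convergence of the reLD, rewrite swaps of positions as swaps of temperatures, couple an interpolation of the algorithm to the resulting jump diffusion, and apply Gr\"onwall's inequality. In \citet{li} this takes five separate error estimates, together with a decay lemma from \citet{deng} and a moment lemma from \citet{chen}. It also delivers less than the theorem states. The last display of the proof has a constant that depends on the iteration number $k$. It also controls the swapping error $\psi$ through $(\bbE|\psi|)^{1/2}$, whereas the theorem has $(\bbE|\psi|^2)^{1/2}$, which is of smaller order for small Gaussian noise.

For a single chain, \citet{vw} obtained bounds uniform in time by differentiating the relative entropy along an interpolation, and \citet{yw} treated inexact gradients. We also work with relative entropy, but we handle a whole iteration, swap included, by one static inequality.

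\subsection{Main Contributions of This Work}
\begin{enumerate}
\item We prove the bound of \citet{li} from two one-step lemmas and a scalar recursion. The outside inputs are the log-Sobolev inequality for the target, on which the earlier proofs also rest, its classical consequences, and Girsanov's formula.
\item The proof gives the bound in its stated form, with a constant independent of $k$ and with the term $(\bbE|\psi|^2)^{1/2}$.
\end{enumerate}

Several ideas are borrowed. The passage from hypercontractivity to an entropy inequality for joint laws is the duality of \citet{cce} and \citet{nair}. The closest statement to our Lemma~\ref{lem:contract} is the theorem of \citet{salez} that a hypercontractive kernel contracts entropy. Our lemma allows a perturbed kernel and keeps the gain from the swap. The use of Girsanov's formula for Langevin discretizations follows \citet{dt} and \citet{rrt}, and bounding a second moment by the entropy follows \citet{vw}.

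Section~\ref{sec:prelim} recalls the algorithm and Section~\ref{sec:kernel} introduces the exact step. Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:con} concludes. Appendix~\ref{app:tools} lists the classical results we use, and Appendix~\ref{app:proof} contains the proof.

\section{Preliminaries}\label{sec:prelim}
\subsection{Replica exchange Langevin diffusion}
Fix $U\colon\bbR^p\to\bbR$, temperatures $0<\tau_1<\tau_2$ and a swapping intensity $a>0$. For $z=(\theta^{(1)},\theta^{(2)})\in\bbR^{2p}$ write
\[
\bar z=(\theta^{(2)},\theta^{(1)}),\qquad b(z)=\bigl(\nabla U(\theta^{(1)}),\nabla U(\theta^{(2)})\bigr),\qquad \Lambda=\diag(\tau_1I_p,\tau_2I_p).
\]
The target, denoted $\pi_{\rm re}$ in \citet{li}, is
\[
\pi(z)\propto\exp\bigl\{-U(\theta^{(1)})/\tau_1-U(\theta^{(2)})/\tau_2\bigr\}.
\]
It is invariant for the diffusion
\begin{equation}\label{eq:LD}
dX_t=-b(X_t)\,dt+\sqrt{2\Lambda}\,dW_t .
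\end{equation}
Put $S(z)=\pi(\bar z)/\pi(z)$ and $r(z)=\min\{1,S(z)\}$. The reLD follows \eqref{eq:LD} and jumps from $z$ to $\bar z$ at rate $a\,r(z)$. Note the detailed balance relation
\begin{equation}\label{eq:balance}
r(z)\pi(z)=r(\bar z)\pi(\bar z).
\end{equation}

\subsection{Fast replica exchange SGLD}
At a state $z$ the algorithm draws a fresh estimate $\widetilde S(z)\ge0$ of $S(z)$. In \citet{li} it is $S(z)e^{G}$ with $G\sim\cN(-v/2,v)$ for some $v=v(z)$. All we need is $\bbE\widetilde S(z)=S(z)$. With step size $\eta\le 1/a$, an iteration started at $Z_k$ has two parts.
\begin{enumerate}
\item Set $w_k=\bar Z_k$ with probability $a\eta\min\{1,\widetilde S(Z_k)\}$, and $w_k=Z_k$ otherwise.
\item With independent $\zeta_k,\xi_k\sim\cN(0,I_{2p})$, set
\begin{equation}\label{eq:update}
Z_{k+1}=w_k-\eta\bigl(b(w_k)+\varphi(w_k)\zeta_k\bigr)+\sqrt{2\eta\Lambda}\,\xi_k .
\end{equation}
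\end{enumerate}
Here $\varphi\varphi^\top$ is the block diagonal matrix of the gradient covariances left over after the bias correction. Equation \eqref{eq:update} is the form of the corrected update derived in Section~3 of \citet{li}. We write $\mu_k$ for the law of $Z_k$, and
\[
\varphi_k=\varphi(w_k),\qquad \psi_k=\widetilde S(Z_k)-S(Z_k).
\]
When both blocks of $\varphi$ are given by the same function, as in the statement of \citet{li}, $\trace(\varphi\varphi^\top)$ takes the same value at $w_k$ and at $Z_k$.

\section{Comparison with an Exact Kernel}\label{sec:kernel}
Let $Q$ be the transition kernel of one iteration, and let $Q_z$ denote the law $Q(z,\cdot)$. We compare $Q$ with $P=KR$, which first applies $K$ and then $R$. The kernel $R$ runs the diffusion \eqref{eq:LD} for time $\eta$. The kernel $K$ moves $z$ to $\bar z$ with probability $h\,r(z)$ and otherwise stays put, where $h=a\eta/(1+a\eta)$. Since $a\eta\le1$,
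\begin{equation}\label{eq:h}
h(1-h)\ge a\eta/4,\qquad a\eta-h=a\eta h,\qquad h^2\le a\eta .
\end{equation}
By \eqref{eq:balance}, $K$ is self-adjoint in $L^2(\pi)$. Hence $\pi P=\pi$ for every step size.

The algorithm swaps with probability $a\eta\,q(z)$, where $q(z)=\bbE\min\{1,\widetilde S(z)\}$. The next lemma compares $q$ with $r$. The factor $r$ on its right side is what allows us to treat states where swaps are rare.

\begin{lemma}\label{lem:swap}
At every state, $(r-q)^2\le r\,\bbE|\psi|^2$, where $\psi=\widetilde S-S$.
\end{lemma}
\begin{proof}
If $S\ge1$, then $r=1$ and $|r-q|\le\bbE|\psi|$. If $S<1$, then $r=S=\bbE\widetilde S$, so the Cauchy--Schwarz and Markov inequalities give
\[
0\le r-q=\bbE(\widetilde S-1)_+\le\bbE\bigl[|\psi|\mathbf 1_{\{\widetilde S>1\}}\bigr]\le\bigl(\bbE|\psi|^2\,\bbP(\widetilde S>1)\bigr)^{1/2}\le\bigl(r\,\bbE|\psi|^2\bigr)^{1/2}.\qedhere
\]
\end{proof}

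\section{Convergence Analysis}\label{sec:conv}
Let $W_2$ be the 2-Wasserstein distance and $\cE(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ the relative entropy. The Dirichlet forms of \eqref{eq:LD} and of the reLD are $\bbD$ and $\bbD_S=\bbD+\bbJ$ \citep{chen}, where
\[
\bbD(g)=\int\|\Lambda^{1/2}\nabla g\|^2\,d\pi,\qquad
\bbJ(g)=\frac a2\int r(z)\bigl(g(\bar z)-g(z)\bigr)^2\,\pi(dz).
\]
We read the ratio $\bbD_S(g)/\bbD(g)$ as $1$ when $\bbD(g)$ is $0$ or $\infty$. The assumptions are those of \citet{li}.
\begin{enumerate}
\item Dissipativity. There are $\alpha>0$ and $\beta\ge0$ with $\langle\theta,\nabla U(\theta)\rangle\ge\alpha\|\theta\|^2-\beta$ for all $\theta$.
\item Smoothness. The map $\nabla U$ is $M$-Lipschitz.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume dissipativity and smoothness. There is a constant $C_\cE>0$ depending only on $\tau_1,\tau_2,M,p,\alpha,\beta$, and a constant $\widetilde C$ depending only on these and $a$, with the following property. For all $0<\eta\le\min\{\alpha/M^2,1/a\}$, all $\mu_0$ and all $k\ge1$,
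\begin{equation}\label{eq:main}
\begin{split}
W_2(\mu_k,\pi)\le{}&\sqrt{2C_\cE\,\cE(\mu_0|\pi)}\,\exp\Bigl\{-\frac{k\eta(1+C_\bbD)}{C_\cE}\Bigr\}\\
&+\widetilde C\Bigl(\eta^{1/2}+\max_{i<k}\bigl(\bbE\trace(\varphi_i\varphi_i^\top)\bigr)^{1/2}+\max_{i<k}\bigl(\bbE|\psi_i|^2\bigr)^{1/2}\Bigr),
\end{split}
\end{equation}
where
\[
C_\bbD=\min_{i<k}\frac{\bbD_S\bigl(\sqrt{d\mu_i/d\pi}\bigr)}{\bbD\bigl(\sqrt{d\mu_i/d\pi}\bigr)}-1\ge0 .
\]
If $C_\cE$ may also depend on $a$, then \eqref{eq:main} holds as well with $C_\bbD=\inf_{t>0}\bbD_S(g_t)/\bbD(g_t)-1$, where $\nu_t$ is the law of the reLD and $g_t$ is either $d\nu_t/d\pi$ or its square root.
\end{theorem}
\begin{proof}
One iteration contracts $\cE(\cdot|\pi)$, up to twice the mean of $\cE(Q_z|P_z)$. This error is at most a constant times $\eta$ times the square of the bracket in \eqref{eq:main}, plus a small second moment term. Appendix~\ref{app:proof} proves these two facts and iterates them.
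\end{proof}

We now match this statement with Theorem~4.1 of \citet{li}. The restriction $\eta\le\alpha/M^2$ and the dependence on $\alpha,\beta$ are not displayed there, but both occur in its proof. Some restriction on $\eta$ is necessary, since the chain diverges for $U=M\|\theta\|^2/2$ and $\eta>2/M$. The condition $a\eta\le1$ makes the swapping rule a probability. The trace appears there without an expectation, and any almost sure bound on it also bounds our term.

The constant $C_\bbD$ is printed there with the ratio $\bbD/\bbD_S$. Taken literally it is at most $0$, and the resulting bound follows from \eqref{eq:main}. It is described as non-negative, however, so the intended ratio is $\bbD_S/\bbD$, as in \citet{deng}. That paper evaluates the ratio along the chain in its Theorem~1 and along the reLD in its Lemma~2. Theorem~\ref{thm:main} covers both choices. For the first, $C_\cE$ does not depend on $a$, so the factor $1+C_\bbD$ is a real gain from swapping. For the second, we absorb that factor into $C_\cE$, which \citet{li} leave unspecified, and we claim no speed-up from it. In both cases our $C_\cE$ is explicit in terms of the log-Sobolev constant of $\pi$ and is larger than that constant.

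\section{Conclusion}\label{sec:con}
The non-convex bound for f-reSGLD follows from a comparison of single steps. Because the exact step preserves the target and contracts entropy, the errors add up as a geometric series, and the reLD itself never has to be approximated. We have not optimized the constants, and we do not treat the separate strongly convex estimate of \citet{li}.

\begin{thebibliography}{99}
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Carlen and Cordero-Erausquin(2009)]{cce} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 2009. arXiv:0710.0870.
\bibitem[Cattiaux et~al.(2010)]{cgw} P.~Cattiaux, A.~Guillin and L.-M. Wu. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. \emph{Probab. Theory Related Fields} 148, 2010.
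\bibitem[Chen et~al.(2019)]{chen} Y.~Chen, J.~Chen, J.~Dong, J.~Peng and Z.~Wang. Accelerating nonconvex learning via replica exchange Langevin diffusion. \emph{ICLR}, 2019. arXiv:2007.01990.
\bibitem[Dalalyan and Tsybakov(2012)]{dt} A.~S. Dalalyan and A.~B. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. \emph{J. Comput. System Sci.} 78, 2012.
\bibitem[Deng et~al.(2020)]{deng} W.~Deng, Q.~Feng, L.~Gao, F.~Liang and G.~Lin. Non-convex learning via replica exchange stochastic gradient MCMC. \emph{ICML}, 2020. arXiv:2008.05367.
\bibitem[Deng et~al.(2021)]{deng2} W.~Deng, Q.~Feng, G.~Karagiannis, G.~Lin and F.~Liang. Accelerating convergence of replica exchange stochastic gradient MCMC via variance reduction. \emph{ICLR}, 2021. arXiv:2010.01084.
\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem[Karatzas and Shreve(1991)]{ks} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.
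\bibitem[Li et~al.(2023)]{li} G.~Li, G.~Lin, Z.~Zhang and Q.~Zhou. Fast replica exchange stochastic gradient Langevin dynamics. arXiv:2301.01898, 2023.
\bibitem[Nair(2014)]{nair} C.~Nair. Equivalent formulations of hypercontractivity using information measures. \emph{International Zurich Seminar on Communications}, 2014.
\bibitem[Otto and Villani(2000)]{ov} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem[Raginsky et~al.(2017)]{rrt} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017. Numbering as in arXiv:1702.03849.
\bibitem[Salez(2026)]{salez} J.~Salez. Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305, 2026.
\bibitem[Vempala and Wibisono(2019)]{vw} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019. arXiv:1903.08568.
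\bibitem[Yang and Wibisono(2022)]{yw} K.~Y. Yang and A.~Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512, 2022.
\end{thebibliography}

\appendix

\section{Classical Inequalities}\label{app:tools}
From now on, $C$ denotes a constant that depends only on $\tau_1,\tau_2,a,M,p,\alpha,\beta$ and may change from line to line. In particular $\eta\le C$. Norms of functions are taken with respect to $\pi$.

By dissipativity, $U$ has a minimizer, and its norm is at most $\sqrt{\beta/\alpha}$. Integration by parts gives $\int\langle z,b(z)\rangle\,d\pi=\trace\Lambda$. The two assumptions therefore yield
\begin{equation}\label{eq:growth}
\|b(z)\|^2\le\tfrac32M^2\|z\|^2+C,\qquad \int\|z\|^2\,d\pi\le C .
\end{equation}

\paragraph{Log-Sobolev inequality.} There is a constant $c$, depending only on $\tau_1,\tau_2,M,p,\alpha,\beta$, such that every probability density $f$ with respect to $\pi$ satisfies
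\begin{equation}\label{eq:LSI}
\cE(f\pi|\pi)\le2c\,\bbD(\sqrt f).
\end{equation}
For each factor of $\pi$ this is Proposition~3.2 of \citet{rrt}, with the spectral gap bound in their appendix; it rests on \citet{cgw}. (Normalize $\min U=0$, and dilate $\theta$ to meet their condition on the temperature.) The inequality passes to the product by tensorization. We enlarge $c$ if necessary so that $c\ge\alpha/M^2\ge\eta$.

Three standard consequences of \eqref{eq:LSI} are the Poincar\'e inequality, the transport inequality of \citet{ov}, and the hypercontractivity theorem of \citet{gross}; see \citet[Chapters~5 and~9]{bgl}. They read
\begin{align}
\Var_\pi(g)&\le c\,\bbD(g),\label{eq:PI}\\
W_2(\mu,\pi)^2&\le2\tau_2c\,\cE(\mu|\pi),\label{eq:T2}\\
\|Rg\|_2&\le\|g\|_u,\qquad u=1+e^{-2\eta/c}.\label{eq:HC}
\end{align}

\paragraph{Girsanov's formula.} For fixed $w,v\in\bbR^{2p}$, let $Y_t=w-tv+\sqrt{2\Lambda}\,W_t$. Then
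\begin{equation}\label{eq:girsanov}
\cE\bigl(\mathrm{Law}(Y_\eta)\,\big|\,R_w\bigr)\le\frac1{4\tau_1}\int_0^\eta\bbE\|v-b(Y_t)\|^2\,dt .
\end{equation}
Indeed, the relative entropy of the path laws equals $\frac14\int_0^\eta\bbE\|\Lambda^{-1/2}(v-b(Y_t))\|^2dt$. The change of measure is valid because $b$ is Lipschitz \citep[Section~3.5]{ks}.

\paragraph{Relative entropy.} We use its chain rule, its convexity and the data processing inequality. We also use two forms of Jensen's inequality: for $F\ge0$,
\begin{equation}\label{eq:jensen}
\int\log F\,d\gamma\le\cE(\gamma|\gamma_0)+\log\int F\,d\gamma_0,
\end{equation}
and $\cE(\mathrm{Ber}(x)|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ for Bernoulli laws.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{lemma}\label{lem:contract}
Let $\mu=f\pi$ have finite relative entropy, and let $e=\int\cE(Q_z|P_z)\,\mu(dz)$. Then
\[
\cE(\mu Q|\pi)\le\Bigl(1-\frac\eta{3c}\Bigr)\cE(\mu|\pi)-\frac\eta4\,\bbJ(\sqrt f)+2e .
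\]
\end{lemma}
\begin{proof}
We may assume $e<\infty$. Let $\gamma=\mu(dz)Q(z,dz')$ and $\gamma_0=\pi(dz)P(z,dz')$. By the chain rule, $\cE(\gamma|\gamma_0)=\cE(\mu|\pi)+e$. The second marginals are $\mu Q$ and $\pi$, so $\mu Q=g\pi$ has finite relative entropy.

Take $F(z,z')=f(z)^{1/2}g(z')^{1/u}$. Since $K$ is self-adjoint and $\|g^{1/u}\|_u=1$, the Cauchy--Schwarz inequality and \eqref{eq:HC} give
\[
\int F\,d\gamma_0=\int(K\sqrt f)\,R(g^{1/u})\,d\pi\le\|K\sqrt f\|_2 .
\]
The variance of $\sqrt f$ under the two-point law $K_z$ is
\[
Kf(z)-\bigl(K\sqrt f(z)\bigr)^2=hr(z)\bigl(1-hr(z)\bigr)\bigl(\sqrt{f(\bar z)}-\sqrt{f(z)}\bigr)^2 .
\]
Integrating and using \eqref{eq:h}, we get $\|K\sqrt f\|_2^2\le1-\frac\eta2\bbJ(\sqrt f)$. Thus \eqref{eq:jensen} yields
\[
\frac12\,\cE(\mu|\pi)+\frac1u\,\cE(\mu Q|\pi)\le\cE(\mu|\pi)+e-\frac\eta4\,\bbJ(\sqrt f).
\]
Multiply by $u\in[1,2]$ and note that $u/2\le1-\eta/(c+2\eta)\le1-\eta/(3c)$.
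\end{proof}

\begin{lemma}\label{lem:local}
For every $i\ge0$,
\[
\int\cE(Q_z|P_z)\,\mu_i(dz)\le C\eta\Bigl(\eta+\bbE\trace(\varphi_i\varphi_i^\top)+\bbE|\psi_i|^2\Bigr)+\frac{M^4}{\tau_1}\eta^3\,\bbE\|Z_i\|^2 .
\]
\end{lemma}
\begin{proof}
By data processing and the chain rule, $\cE(Q_z|P_z)$ is at most the relative entropy of the two swap decisions plus the mean relative entropy of the two Langevin moves from the state $w$ that the algorithm reaches after its swap.

The swap decisions are Bernoulli with parameters $a\eta q$ and $hr$. By \eqref{eq:h}, these parameters differ by $a\eta(q-r+hr)$, and $hr(1-hr)\ge a\eta r/4$. Lemma~\ref{lem:swap} then bounds their relative entropy by
\[
4a\eta\,\frac{(q-r+hr)^2}{r}\le8a\eta\bigl(\bbE|\psi|^2+a\eta\bigr).
\]

For the Langevin move, put $v=b(w)+\varphi(w)\zeta$ and $T=\trace(\varphi(w)\varphi(w)^\top)$. Given $\zeta$, the update \eqref{eq:update} has the law of $Y_\eta$ in \eqref{eq:girsanov}. For $t\le\eta$, averaging over $\zeta$ as well,
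\begin{align*}
\bbE\|v-b(Y_t)\|^2&\le2T+2M^2\,\bbE\|Y_t-w\|^2\\
&\le2T+2M^2\bigl(\eta^2\|b(w)\|^2+\eta^2T+2\eta\trace\Lambda\bigr)\\
&\le C(\eta+T)+3M^4\eta^2\|w\|^2,
\end{align*}
where the last line uses \eqref{eq:growth}. By convexity and \eqref{eq:girsanov}, this move contributes at most $C\eta(\eta+T)+M^4\eta^3\|w\|^2/\tau_1$. Since $\|w\|=\|z\|$, averaging over $w$ and $z$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and set
\[
H_i=\cE(\mu_i|\pi),\qquad m_i=\bbE\|Z_i\|^2,\qquad
\varepsilon=\eta+\max_{i<k}\bbE\trace(\varphi_i\varphi_i^\top)+\max_{i<k}\bbE|\psi_i|^2 .
\]
We may assume that $H_0$ and $\varepsilon$ are finite. By \eqref{eq:growth} and \eqref{eq:T2},
\begin{equation}\label{eq:mH}
m_i\le2W_2(\mu_i,\pi)^2+C\le4\tau_2cH_i+C .
\end{equation}
Together with the two lemmas, this shows inductively that $m_i$ and $H_i$ are finite for $i\le k$. Next, \eqref{eq:balance}, $r\le1$ and \eqref{eq:PI} give $\bbJ(g)\le2a\Var_\pi(g)\le2ac\,\bbD(g)$. Hence every version of $C_\bbD$ in the theorem lies in $[0,2ac]$. We first treat the version defined by the laws $\mu_i$.

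Let $i<k$. The definition of $C_\bbD$ and \eqref{eq:LSI} give $\bbJ(\sqrt{d\mu_i/d\pi})\ge C_\bbD H_i/(2c)$. So Lemmas~\ref{lem:contract} and~\ref{lem:local} yield
\begin{equation}\label{eq:H}
H_{i+1}\le H_i-\frac{(1+C_\bbD)\eta}{8c}H_i+\frac{2M^4}{\tau_1}\eta^3m_i+C\eta\varepsilon .
\end{equation}
A swap preserves the norm. Expanding the square in \eqref{eq:update} and using dissipativity, \eqref{eq:growth} and $M^2\eta\le\alpha$, we find
\begin{equation}\label{eq:m}
m_{i+1}\le\bigl(1-2\alpha\eta+\tfrac32M^2\eta^2\bigr)m_i+C\eta+\eta^2\varepsilon\le\bigl(1-\tfrac12\alpha\eta\bigr)m_i+C\varepsilon\eta+C\eta .
\end{equation}
Define
\[
L_i=H_i+\frac{4M^4}{\alpha\tau_1}\eta^2m_i .
\]
The weight is chosen so that the decrease in \eqref{eq:m} cancels the $m_i$ term in \eqref{eq:H}. Since $\eta\le\varepsilon$ and $\eta\le C$, we obtain
\[
L_{i+1}\le L_i-\frac{(1+C_\bbD)\eta}{8c}H_i+C\eta\varepsilon .
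\]
By \eqref{eq:mH} and $M^2\eta\le\alpha$, we also have $L_i\le AH_i+C\varepsilon$ with $A=1+16\alpha c\tau_2/\tau_1$. Put $\lambda=(1+C_\bbD)/(8cA)$, so that both $\lambda$ and $1/\lambda$ are at most $C$. Then
\[
L_{i+1}\le(1-\lambda\eta)L_i+C\eta\varepsilon\le e^{-\lambda\eta}L_i+C\eta\varepsilon .
\]
Summing the geometric series, with $\eta/(1-e^{-\lambda\eta})\le\eta+1/\lambda\le C$, gives
\[
H_k\le L_k\le Ae^{-\lambda k\eta}H_0+C\varepsilon .
\]
Finally, \eqref{eq:T2} gives
\[
W_2(\mu_k,\pi)\le\sqrt{2\tau_2cAH_0}\,\exp\Bigl\{-\frac{k\eta(1+C_\bbD)}{16cA}\Bigr\}+C\sqrt\varepsilon .
\]
This implies \eqref{eq:main} with $C_\cE=cA\max\{16,\tau_2\}$, which does not depend on $a$.

For the versions of $C_\bbD$ defined by the reLD, replace $C_\cE$ by $(1+2ac)C_\cE$. The prefactor in \eqref{eq:main} increases, and since $C_\bbD\le2ac$, the rate claimed is at most the rate just proved.
\end{proof}

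\end{document}
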